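# From Propositional Logic to Imprecise Probability: The Limits of Van Horn's Uniqueness Theorem for Infinite Premises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Horn showed that four requirements on a logic of plausible reasoning determine a unique probability for every query, given a single propositional formula as premise. We find exactly what survives when the premise may be an infinite set of formulas that leaves infinitely many symbols unused. The requirements remain consistent, but they yield only lower and upper probabilities. These bounds cannot be improved by also assuming the sum and product rules in an ordered field. On an infinite sequence of observable symbols, with latent symbols allowed, we characterize the sets of laws that a premise can leave open. In particular, some premise determines a given law if and only if the influence of remote observables fades uniformly. Thus no premise determines Carnap's $m^*$, and every premise that permits it gives only the bounds 0 and 1 for the next observation. Admitting locally finite families of definitions forces a weakening of the ordering requirement and gives no better bounds. If a symbol may also be copied infinitely often, all undecided queries under finite premises become equally plausible.

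## 1. Introduction

Van Horn [1] gives a striking argument for Jaynes's thesis [2] that probability theory is the only extension of classical propositional logic (CPL) to plausible reasoning. He asks that the plausibility $A\mid X$ of a query $A$ under a premise $X$ inherit four properties of logical consequence. He then proves that it must be, up to a change of scale, the proportion of models of $X$ that satisfy $A$.

His premise is a single formula, a choice he motivates by the compactness theorem [1, Section 3.4]. But he also needs infinite premises. His answer to Carnap's objection that uniform distributions cannot learn uses a premise with several formulas for each individual. The case of infinitely many individuals is among those he leaves open [1, Sections 9.2–9.3]. Our goal is to find how far the uniqueness theorem can be pushed in this direction.

A *premise* will be a satisfiable set $\Gamma$ of formulas in which infinitely many symbols do not occur, so that new symbols are always available. Queries remain ordinary formulas. The four properties of logical consequence hold for such premises too, and the corresponding Requirements are these:

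- **R1.** If $\Gamma$ and $\Delta$ have the same models and $\Gamma\models A\leftrightarrow B$, then $A\mid\Gamma=B\mid\Delta$.
- **R2.** If the symbol $s$ occurs in none of $A$, $E$ and $\Gamma$, then $A\mid\Gamma=A\mid\Gamma\cup\{s\leftrightarrow E\}$.
- **R3.** If $\Delta$ shares no symbol with $A$ or $\Gamma$, and $\Gamma\cup\Delta$ is a premise, then $A\mid\Gamma=A\mid\Gamma\cup\Delta$.
- **R4.** Plausibility values are partially ordered. If $\Gamma\models A\to B$ and $\Gamma\not\models B\to A$, then $A\mid\Gamma<B\mid\Gamma$.

We call any function satisfying R1–R4 a *plausibility function*, and we prove the following.

1. The probability measures that plausibility functions assign, given $\Gamma$, form an explicit nonempty closed convex set $M(\Gamma)$. Its lower and upper envelopes are the best numerical bounds that follow from the Requirements, even with the laws of probability added (Theorem 9).
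2. Fix an infinite sequence of distinct *observable* symbols, leaving infinitely many others as latent symbols. A set of laws for the observables is the set of marginals of some $M(\Gamma)$ exactly when it is nonempty, closed, convex, and stable under conditioning on remote observables (Theorem 14). On finitely many observables, every nonempty closed convex set occurs.
3. Every premise that permits a law $\mu$ for these observables has lower probability for $A$ at most
$$\lim_{k\to\infty}\ \inf_B\ \mu(A\mid B),$$
where $B$ ranges over formulas of positive probability on the observables after the $k$-th. One premise attains this value for all $A$ (Theorem 16). As a consequence, the only exchangeable laws that a premise can determine are those with independent observations.
4. Two natural strengthenings of R2 to infinitely many definitions fail to repair this. The first contradicts R4 and, with R4 weakened, improves no bound. The second reduces plausibility under finite premises to at most three values (Theorems 17 and 18).

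The remaining sections proceed as follows:

- Section 2 describes related work, and Section 3 introduces $M(\Gamma)$.
- Sections 4 and 5 derive the bounds and show that they are sharp.
- Section 6 contains the central construction.
- Section 7 treats infinite families of definitions.
- Section 8 discusses induction, real-valued plausibilities, and computability.

## 2. Relation to Prior Work

### 2.1. Van Horn: limits of finite premises

Van Horn handles some infinite domains by approximation. He shows that conditioning on a set of positive measure in Cantor space is a limit of conditioning on formulas [1, Theorem 26]. With infinitely many individuals, the premise of his inductive model has measure zero, and that theorem does not apply.

A limiting process *supplies* a value for an infinite problem. We ask instead which values the Requirements *compel*, and we allow premises of measure zero. We use his finite theorem throughout, and our Lemma 5 follows his method of adding and removing definitions.

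### 2.2. Singla and Domingos: Gibbs measures

Singla and Domingos [3] give infinite Markov logic networks a semantics in terms of Gibbs measures [4], and observe that these need not be unique. When each symbol occurs in only finitely many formulas, our $M(\Gamma)$ is the set of uniform Gibbs measures for the constraints $\Gamma$. It is classical that a unique Gibbs measure has a uniform mixing property [4, Chapter 7], and our Lemma 11 adapts that argument.

There are two main differences:

- They adopt Gibbs measures as a definition. We derive $M(\Gamma)$ from Requirements that mention no numbers, for all premises, and prove that no member of it can be excluded.
- We prove a converse to the mixing property. Once latent symbols are allowed, it is the *only* obstruction.

### 2.3. Vershik, Glasner and Weiss: invariant measures

The members of $M(\Gamma)$ are central measures on a Bratteli diagram, and Lemma 4 consists of standard facts about such measures [5]. The comparison argument of Lemma 6 is of the kind used by Glasner and Weiss [6]. The encoding in Lemma 13 is related to Vershik's Markov realization of filtrations [7, Theorem 5]. That theorem realizes one given measured filtration, whereas we must control the marginals of *every* invariant measure.

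### 2.4. Other invariance principles

Swanson [8] formulates a principle of indifference in an infinitary inductive logic that takes the rules of probability as given. Halpern and Koller [9], and Paris and Vencovská [10], show in other settings that strong invariance principles can trivialize inference. Williamson [11] exhibits the conflict between shift invariance and strict monotonicity that reappears in Theorem 17.

Our use of ultrafilters is borrowed from non-Archimedean probability [12]. Closed convex sets of measures, or *credal sets*, are the basic objects of imprecise probability [13].

## 3. Logical Preliminaries

### 3.1. Notation

The set $\mathcal S$ of symbols is countably infinite, and $S,T$ denote finite subsets of it. The formula $\langle t_1,\dots,t_n\rangle$ says that exactly one $t_i$ is true. A set of formulas is *locally finite* if each symbol occurs in only finitely many of them.

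A *measure* is a Borel probability measure on $\{0,1\}^{\mathcal S}$. Measures converge when the probability of each formula converges. This makes the space of measures compact and metrizable. When we treat a distribution on finitely many symbols as a measure, we set all other symbols to false.

### 3.2. The numerical scale

By R1 we may identify a finite premise with its conjunction. Let $\#_S(X)$ count the assignments on $S$ that satisfy $X$. We use the following results [1, Corollary 8 and Theorem 14].

**Theorem 1 (Van Horn).** *For formulas $A,X$ on $S$ with $X$ satisfiable, R1 and R2 imply that $A\mid X$ depends only on the numbers $\#_S(A\wedge X)$ and $\#_S(X)$. Under R1–R4 there is a strictly increasing map $\Upsilon$ from $\mathbb Q\cap[0,1]$ to the plausibility values such that*
$$A\mid X=\Upsilon\big(\#_S(A\wedge X)/\#_S(X)\big).$$

This provides a scale against which to measure other plausibilities. Below, $q$ always denotes a rational in $[0,1]$.

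**Definition 2.** A plausibility function *assigns probability* $r\in[0,1]$ to $A$ given $\Gamma$ if $\Upsilon(q)\le A\mid\Gamma$ for all $q<r$, and $A\mid\Gamma\le\Upsilon(q)$ for all $q>r$. It *assigns the measure* $\mu$ given $\Gamma$ if it assigns probability $\mu(A)$ to every $A$.

Since $\Upsilon$ is strictly increasing, a plausibility value corresponds to at most one $r$.

### 3.3. Residuals and classes

We group partial assignments by what they leave to be satisfied, as in a binary decision diagram.

**Definition 3.** Let $\rho$ be an assignment on $S$.

- The *residual* $\Gamma_\rho$ is the closed set of assignments $\omega$ on $\mathcal S\setminus S$ such that $\rho\omega$ satisfies $\Gamma$.
- An *$S$-class* of $\Gamma$ is a maximal set of assignments on $S$ having the same nonempty residual.
- For an $S$-class $C$ and a formula $A$ on $S$, $C(A)$ is the proportion of $C$ that satisfies $A$. We put $\ell_S(A\mid\Gamma)=\min_C C(A)$.
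- A measure is *indifferent on $S$* if its marginal on $S$ is a mixture of uniform distributions on $S$-classes.
- $M(\Gamma)$ is the set of measures that are indifferent on every finite $S$.

We write
$$\underline P(A\mid\Gamma)=\sup_S\ell_S(A\mid\Gamma),\qquad \overline P(A\mid\Gamma)=1-\underline P(\neg A\mid\Gamma),$$
where $S$ ranges over finite sets containing the symbols of $A$. Adding to $S$ a symbol that occurs in neither $A$ nor $\Gamma$ does not change $\ell_S$.

**Lemma 4.**

1. *Let $\mu$ be indifferent on $T\supseteq S$. Then $\mu$ is indifferent on $S$. So is $\mu(\cdot\mid B)$, for any formula $B$ on $T\setminus S$ with $\mu(B)>0$.*
2. *$M(\Gamma)$ is nonempty, compact and convex. The number $\ell_S(A\mid\Gamma)$ is nondecreasing in $S$, and $\underline P(A\mid\Gamma)=\min_{\mu\in M(\Gamma)}\mu(A)$.*
3. *If $\mu\in M(\Gamma)$ and $\mu(B)>0$, then $\mu(\cdot\mid B)\in M(\Gamma\cup\{B\})$.*

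*Proof.* For an assignment $\tau$ on $T\setminus S$, the residual $\Gamma_{\rho\tau}$ is the section of $\Gamma_\rho$ at $\tau$. Hence each $T$-class is a disjoint union of sets $C\times\{\tau\}$, where $C$ is an $S$-class. This proves (1) and the monotonicity of $\ell_S$.

Indifference on $S$ is a closed convex condition, and it implies $\mu(A)\ge\ell_S(A\mid\Gamma)$. Let $S_n$ increase to $\mathcal S$, and choose an $S_n$-class $C_n$ minimizing $C_n(A)$. By (1), any limit point of the uniform distributions on the $C_n$ belongs to $M(\Gamma)$. It gives $A$ the probability $\underline P(A\mid\Gamma)$. This proves (2).

For (3), let $S$ contain the symbols of $B$. The $S$-classes of $\Gamma\cup\{B\}$ are the nonempty sets $\{\rho\in C:\rho\models B\}$, so $\mu(\cdot\mid B)$ is indifferent on $S$ for that premise. Smaller sets $S$ are covered by (1). ∎

Two examples show the range of behavior.

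- Let $\Gamma=\{\neg(x_i\wedge x_{i+1}):i\ge1\}$. On $\{x_1,\dots,x_n\}$, $n\geq3$, there are two classes, distinguished by $x_n$. The proportions satisfying $x_1$ are the Fibonacci ratios $F_{n-1}/F_{n+1}$ and $F_{n-2}/F_n$. Hence $\underline P(x_1\mid\Gamma)=\overline P(x_1\mid\Gamma)=(3-\sqrt5)/2$.
- Let $\Gamma=\{x_i\leftrightarrow x_{i+1}:i\ge1\}$. The two classes on $\{x_1,\dots,x_n\}$ are singletons, and the bounds for $x_1$ are 0 and 1.

## 4. Bounds from Invariance

We first show that assignments in the same class are interchangeable.

**Lemma 5.** *Assume R1 and R2. Let $\pi$ be a permutation of the assignments on $S$ with $\Gamma_{\pi\rho}=\Gamma_\rho$ for all $\rho$. Let $A,B$ be formulas on $S$ such that $\rho\models A$ if and only if $\pi\rho\models B$. Then $A\mid\Gamma=B\mid\Gamma$.*

*Proof.* Let $S=\{s_1,\dots,s_n\}$, and take new symbols $t_1,\dots,t_n$. Choose formulas $E_j$ on $S$ expressing the coordinates of $\pi$, and formulas $F_j$ on the new symbols expressing those of $\pi^{-1}$. The sets $D=\{t_j\leftrightarrow E_j\}_j$ and $D'=\{s_j\leftrightarrow F_j\}_j$ are equivalent, since both say that $t=\pi(s)$. Writing $[s/F]$ for simultaneous substitution, we have
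$$
\begin{aligned}
A\mid\Gamma&=A\mid\Gamma\cup D&&\text{(R2, $n$ times)}\\
&=A[s/F]\mid\Gamma[s/F]\cup D'&&\text{(R1)}\\
&=A[s/F]\mid\Gamma[s/F]&&\text{(R2, $n$ times)}\\
&=B[s/t]\mid\Gamma[s/t]&&\text{(R1 and the hypotheses on $\pi$).}
\end{aligned}
$$
The same computation for $B$ and the identity permutation shows that the last value is $B\mid\Gamma$. ∎

Next we compare a query with a draw from an unrelated urn.

**Lemma 6.** *Assume R1–R4, and let $A$ be a formula on $S$. If $C(A)\ge q$ for every $S$-class $C$, then $\Upsilon(q)\le A\mid\Gamma$. If $C(A)\le q$ for every $S$-class, then $A\mid\Gamma\le\Upsilon(q)$.*

*Proof.* Write $q=m/n$ and take a set $T=\{t_1,\dots,t_n\}$ of new symbols. Put $\Gamma'=\Gamma\cup\{\langle t_1,\dots,t_n\rangle\}$ and $Q=t_1\vee\dots\vee t_m$, with $Q=t_1\wedge\neg t_1$ when $m=0$. By R3 and Theorem 1,
$$A\mid\Gamma'=A\mid\Gamma,\qquad Q\mid\Gamma'=\Upsilon(q).$$

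Each $(S\cup T)$-class of $\Gamma'$ is the product of an $S$-class $C$ with the $n$ states of the urn. In it, $Q$ holds at $m|C|$ points and $A$ holds at $nC(A)|C|$ points.

Under the first hypothesis we can therefore permute each class so that its $Q$-points are sent to $A$-points. Leave assignments outside the classes fixed, and let $B$ describe the image of $Q$. Then $\Gamma'\models B\to A$. Lemma 5, followed by R1 or R4, gives
$$Q\mid\Gamma'=B\mid\Gamma'\le A\mid\Gamma'.$$
Under the second hypothesis, choose the permutation so that the image of the $Q$-points contains the $A$-points of each class. ∎

## 5. Consistency of Requirements and Sharpness of the Bounds

To show that nothing more follows, we must build plausibility functions that favor a chosen class of a chosen premise. The difficulty is R3, which ties that premise to infinitely many others. We handle it with weights that multiply across unrelated sets of formulas.

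### 5.1. Multiplicative weights

**Lemma 7.** *Fix $S$ and $0<\varepsilon<1$. Let $Y_0,\dots,Y_r$ be distinct nonempty closed subsets of $\{0,1\}^{\mathcal S\setminus S}$. There is a function $w$ on closed sets, zero at $\emptyset$ and positive elsewhere, such that*

1. *$w(Y\cap Z)=w(Y)w(Z)$ whenever membership in $Y$ and membership in $Z$ depend on disjoint sets of symbols;*
2. *$w(Y_j)\le\varepsilon\,w(Y_0)$ for $1\le j\le r$.*

*Proof.* A *clause* is a finite disjunction of literals on distinct symbols. For nonempty closed $Y$, let $I(Y)$ be its set of prime implicates, that is, the minimal clauses true throughout $Y$. An assignment outside $Y$ has a cylinder neighborhood disjoint from $Y$, so it falsifies a member of $I(Y)$. Hence $I(Y)$ determines $Y$.

Suppose $Y$ and $Z$ are nonempty, with $Y$ depending only on a set $V$ of symbols and $Z$ only on its complement. Split a clause into its part $c_1$ on $V$ and the remainder $c_2$. It is true throughout $Y\cap Z$ exactly when $c_1$ is true throughout $Y$ or $c_2$ is true throughout $Z$, because otherwise two falsifying assignments could be combined. The empty clause is an implicate of neither set. Therefore $I(Y\cap Z)$ is the disjoint union of $I(Y)$ and $I(Z)$.

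Choose a finite set $D$ of clauses that meets $I(Y_j)\triangle I(Y_0)$ for each $j\ge1$. Put $\lambda_c=1/\varepsilon$ for $c\in I(Y_0)$ and $\lambda_c=\varepsilon$ otherwise. For nonempty $Y$ define
$$w(Y)=\prod_{c\in D\cap I(Y)}\lambda_c .$$
Property (1) follows from the disjoint union, and is trivial if either set is empty. Property (2) follows from
$$w(Y_j)/w(Y_0)=\varepsilon^{\,|D\cap(I(Y_j)\triangle I(Y_0))|}.\qquad∎$$

For such a $w$, any premise $\Gamma$, and any formula $A$ on $S$, define
$$P_{S,w}(A\mid\Gamma)=\frac{\sum_{\rho\models A}w(\Gamma_\rho)}{\sum_\rho w(\Gamma_\rho)},$$
with sums over assignments on $S$.

By the *laws of probability* we mean that $P(\cdot\mid\Gamma)$ is nonnegative, finitely additive and equal to 1 on consequences of $\Gamma$ (the sum rule), and that
$$P(A\wedge B\mid\Gamma)=P(B\mid\Gamma)\,P(A\mid\Gamma\cup\{B\})$$
whenever $\Gamma\cup\{B\}$ is satisfiable (the product rule).

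**Lemma 8.** *$P_{S,w}$ satisfies every instance of R1–R4 and of the laws of probability whose queries, and whose definition in the case of R2, are formulas on $S$.*

*Proof.* We take the Requirements in order.

*R1.* Equivalent premises have the same residuals. If $\Gamma\models A\leftrightarrow B$, then $A$ and $B$ agree at every $\rho$ with nonempty residual.

*R2.* Neither $A$ nor $\Gamma_\rho$ depends on $\rho(s)$. The definition selects one of its two values, so it halves both numerator and denominator.

*R3.* Split $\rho$ into its part $\rho_2$ on the symbols of $\Delta$ and the remainder $\rho_1$. By Lemma 7,
$$w\big((\Gamma\cup\Delta)_\rho\big)=w(\Gamma_\rho)\,w(\Delta_\rho).$$
The first factor and the truth of $A$ depend only on $\rho_1$, and the second factor only on $\rho_2$. The sum over $\rho_2$ cancels.

*R4.* No assignment of positive weight satisfies $A\wedge\neg B$, and some assignment of positive weight satisfies $B\wedge\neg A$.

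The sum rule is immediate. The product rule holds because $(\Gamma\cup\{B\})_\rho$ equals $\Gamma_\rho$ when $\rho\models B$ and is empty otherwise. ∎

### 5.2. What the Requirements determine

**Theorem 9.** *R1–R4 are consistent. For every premise $\Gamma$ and query $A$:*

1. *Every plausibility function has $\Upsilon(q)\le A\mid\Gamma$ for $q<\underline P(A\mid\Gamma)$, and $A\mid\Gamma\le\Upsilon(q)$ for $q>\overline P(A\mid\Gamma)$.*
2. *A measure is assigned by some plausibility function, given $\Gamma$, if and only if it belongs to $M(\Gamma)$.*
3. *Each of $\underline P(A\mid\Gamma)$ and $\overline P(A\mid\Gamma)$ is assigned to $A$, given $\Gamma$, by a plausibility function that takes values in an ordered field and obeys the laws of probability.*

*Proof.* *Step 1.* Part (1) follows from Lemma 6.

Suppose that $\mu$ is assigned given $\Gamma$. By Lemma 5, formulas describing two members of an $S$-class have equal plausibility, hence equal $\mu$-probability. By Lemma 6, a formula describing an assignment with empty residual has plausibility $\Upsilon(0)$, hence $\mu$-probability 0. Thus $\mu\in M(\Gamma)$.

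*Step 2.* Let $S_n$ increase to $\mathcal S$. For each $S_n$-class $C$ of $\Gamma$, apply Lemma 7 to the nonempty residuals of $\Gamma$. Take $Y_0$ to be the residual of $C$, and take $\varepsilon=2^{-|S_n|}/(n+1)$. Call the resulting function $P_{n,C}$. It is defined for all premises. For the premise $\Gamma$, the assignments outside $C$ carry at most a fraction $1/n$ of the weight, so
$$|P_{n,C}(B\mid\Gamma)-C(B)|\le1/n\quad\text{for all }B\text{ on }S_n.\tag{5.1}$$

*Step 3.* For each $n$, let $P_n$ be any convex combination of the functions $P_{n,C}$. Fix a nonprincipal ultrafilter on the positive integers. For any query $B$ and premise $\Delta$, let $B\mid\Delta$ be the class of the sequence $(P_n(B\mid\Delta))_n$ in the ultrapower of $\mathbb R$. The finitely many undefined terms do not matter.

By Lemma 8, each instance of R1–R4 holds for $P_n$ for all large $n$, since convex combinations preserve equalities and strict inequalities. So we have a plausibility function.

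For a finite premise, all nonempty residuals coincide once $n$ is large. Hence $\Upsilon(q)=q$. It follows that whenever $P_n(B\mid\Gamma)$ converges, its limit is the assigned probability.

*Step 4.* Given $\mu\in M(\Gamma)$, take $P_n=\sum_C\mu(C)P_{n,C}$. By (5.1), $P_n(B\mid\Gamma)\to\mu(B)$ for every $B$. This completes (2).

For (3), take $P_n=P_{n,C_n}$, where $C_n$ minimizes $C(A)$ for all large $n$, or maximizes it for all large $n$. Lemma 4 and (5.1) give the required limit. Lemma 8 shows that the laws of probability pass to the ultrapower. ∎

## 6. Latent Symbols and the Attainable Credal Sets

Van Horn obtains non-uniform probabilities by introducing latent symbols and marginalizing. We now find exactly what this method can achieve with infinite premises.

Fix distinct observable symbols $O=\{x_1,x_2,\dots\}$ with $\mathcal S\setminus O$ infinite. A *law* is a Borel probability measure on $\{0,1\}^O$. Let $M_O(\Gamma)$ be the set of marginals on $O$ of members of $M(\Gamma)$.

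We say that $\Gamma$ *permits* $\mu$ if $\mu\in M_O(\Gamma)$, and *determines* $\mu$ if $M_O(\Gamma)=\{\mu\}$. By Theorem 9, the latter holds exactly when every plausibility function assigns $\mu(A)$ to every formula $A$ on $O$, given $\Gamma$.

### 6.1. Remote evidence

We metrize convergence of laws by
$$d(\mu,\nu)=\sum_{n\ge1}2^{-n}\|\mu-\nu\|_n,$$
where $\|\mu-\nu\|_n\le1$ is the total variation distance between the marginals on $x_1,\dots,x_n$. Note that $d(\mu,\nu)\le\|\mu-\nu\|_k+2^{-k}$, and that the distance to a convex set is a convex function.

**Definition 10.** A formula is *$k$-remote* if it uses only the symbols $x_i$ with $i>k$. For a nonempty set $K$ of laws, put
$$K^{(k)}=\{\mu(\cdot\mid B):\mu\in K,\ B\text{ is $k$-remote},\ \mu(B)>0\},\qquad \delta_k(K)=\sup_{\nu\in K^{(k)}}d(\nu,K).$$
We call $K$ *stable* if $\delta_k(K)\to0$.

The sets $K^{(k)}$ decrease with $k$, and each contains $K$.

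**Lemma 11.** *$M_O(\Gamma)$ is nonempty, closed, convex and stable.*

*Proof.* The first three properties follow from Lemma 4. If stability failed, there would be $\mu_k\in M(\Gamma)$ and $k$-remote formulas $B_k$ such that the marginals of $\mu_k(\cdot\mid B_k)$ on $O$ stay a fixed positive distance from $M_O(\Gamma)$.

Any finite $S$ is disjoint from the symbols of $B_k$ for large $k$. By Lemma 4(1), $\mu_k(\cdot\mid B_k)$ is then indifferent on $S$. Every limit point of these measures therefore lies in $M(\Gamma)$, a contradiction. ∎

### 6.2. Sampling tables

For the converse, we generate the observables *backwards*, from remote ones to near ones, using fair bits. The premise will record, at each level, how the observables up to that level depend on the bits up to that level.

Let $G_k$ be the set of $k\times k$ binary matrices. For $k\ge1$ write $g\in G_k$ as $(g',z)$, where $g'\in G_{k-1}$ is the upper left block and the *border* $z$ consists of the other $2k-1$ entries.

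A *table of level $k$* is a function $H:G_k\to\{0,1\}^k$. There are finitely many at each level, and just one at level 0. The law $\lambda_H$ is that of $(x_1,\dots,x_k)=H(g)$ for uniform $g$, with later observables false.

**Lemma 12.** *For every nonempty set $K$ of laws there are sets $V_k$ of tables of level $k$ with the following properties.*

1. *For $k\ge1$, $H\in V_k$ and each border $z$, there are $H_z\in V_{k-1}$ and a bit $b_{H,z}$ such that $H(g',z)=(H_z(g'),b_{H,z})$ for all $g'$.*
2. *Every $H\in V_k$ satisfies $d(\lambda_H,K)\le\delta_k(K)+(k+1)2^{-k}$.*
3. *For each $\mu\in K$, some $H\in V_k$ satisfies $d(\lambda_H,\mu)\le(k+1)2^{-k}$.*

*Proof.* For $\nu\in K^{(k)}$ and $\alpha\in[0,2^{-k})^k$ we define a table $H_{\nu,\alpha}$. Given $g$, put
$$u_i=\alpha_i+\sum_{j=1}^k g_{ij}2^{-j}\in[0,1).$$
For $i=k,k-1,\dots,1$, let the $i$-th output $b_i$ be 1 exactly when
$$u_i<\nu(x_i=1\mid x_{i+1}=b_{i+1},\dots,x_k=b_k).$$
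This rule never selects a value of conditional probability zero, so all the conditional probabilities are defined. Let $V_k$ consist of all the tables $H_{\nu,\alpha}$.

Fixing the border fixes $u_k$ and hence $b_k$. Put
$$\nu'=\nu(\cdot\mid x_k=b_k),\qquad \alpha'_i=\alpha_i+g_{ik}2^{-k}\quad(i<k).$$
Then $\nu'\in K^{(k-1)}$ and $\alpha'\in[0,2^{-(k-1)})^{k-1}$. The remaining outputs are $H_{\nu',\alpha'}(g')$. This proves (1).

For uniform $g$ the $u_i$ are independent. Each is uniform on a grid with one point in every dyadic interval of length $2^{-k}$. Hence the probability of $u_i<p$ is within $2^{-k}$ of $p$, for every $p\in[0,1]$. Coupling the $k$ successive choices with exact sampling from $\nu$ gives
$$\|\lambda_{H_{\nu,\alpha}}-\nu\|_k\le k2^{-k},$$
and so $d(\lambda_{H_{\nu,\alpha}},\nu)\le(k+1)2^{-k}$. This yields (2). Taking $\nu=\mu$ yields (3). ∎

### 6.3. From tables to a premise

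**Lemma 13.** *Let $K$ be nonempty, closed and convex. Suppose the nonempty sets $V_k$ satisfy Lemma 12(1), and $\{\lambda_H:H\in V_k\}$ converges to $K$ in Hausdorff distance. Then $M_O(\Gamma)=K$ for some locally finite premise $\Gamma$.*

*Proof.* *Step 1: the premise.* The symbols of level $k\ge1$ are:

- the observable $x_k$;
- a symbol for each of the $2k-1$ border entries;
- a symbol $h_H$ for each $H\in V_k$;
- an idle symbol $f_k$, which will occur in no formula.

Allocate $\mathcal S\setminus O$ so that every symbol has exactly one level. The formulas of level $k$ are $\langle h_H:H\in V_k\rangle$ and, for each $H\in V_k$ and each border $z$,
$$\big(h_H\wedge\text{“the border equals }z\text{”}\big)\ \to\ \big(\text{“}x_k=b_{H,z}\text{”}\wedge h_{H_z}\big).$$
The last conjunct is omitted when $k=1$. Let $\Gamma$ contain the formulas of all levels. It is locally finite and omits infinitely many symbols.

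*Step 2: its classes.* Let $S_k$ contain the symbols of levels at most $k$. By induction, the assignments on $S_k$ that satisfy the formulas of these levels correspond bijectively to triples
$$(H,g,f)\in V_k\times G_k\times\{0,1\}^k,$$
and they satisfy $(x_1,\dots,x_k)=H(g)$. In particular, $\Gamma$ is satisfiable by compactness.

Let $C_H$ be the set of these assignments with table $H$. Formulas of higher levels mention $S_k$ only through the table symbols of level $k$, so all members of $C_H$ have the same residual. Different tables have disjoint residuals, because the table and border of level $k+1$ determine the table of level $k$. Thus the $S_k$-classes are exactly the sets $C_H$ whose residual is nonempty.

*Step 3: $M_O(\Gamma)\subseteq K$.* By Step 2, any $\mu\in M_O(\Gamma)$ agrees on $x_1,\dots,x_k$ with a mixture of the laws $\lambda_H$, $H\in V_k$. Convexity gives
$$d(\mu,K)\le2^{-k}+\max_{H\in V_k}d(\lambda_H,K).$$
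The right side tends to 0 and $K$ is closed, so $\mu\in K$.

*Step 4: $K\subseteq M_O(\Gamma)$.* Given $\mu\in K$, choose $H_n\in V_n$ with $\lambda_{H_n}\to\mu$. Let $\tilde\mu$ be a limit point of the uniform distributions on $C_{H_n}$. Its marginal on $O$ is $\mu$, and it gives probability 1 to each formula of $\Gamma$.

Fix $k\le n$ and consider the uniform distribution on $C_{H_n}$. The matrix entries outside the upper left $k\times k$ block determine the table of level $k$. The block and the idle symbols are uniform and independent of those entries. So the marginal on $S_k$ is a mixture of uniform distributions on sets $C_H$, $H\in V_k$.

This property passes to $\tilde\mu$. Since $\tilde\mu$ is carried by the models of $\Gamma$, sets $C_H$ with empty residual receive no weight. Hence $\tilde\mu$ is indifferent on every $S_k$, and Lemma 4(1) gives $\tilde\mu\in M(\Gamma)$. ∎

### 6.4. The characterization

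We can now state our main result.

**Theorem 14.** *For a set $K$ of laws on $O$, the following are equivalent:*

1. *$K=M_O(\Gamma)$ for some premise $\Gamma$.*
2. *$K=M_O(\Gamma)$ for some locally finite premise $\Gamma$.*
3. *$K$ is nonempty, closed, convex and stable.*

*In particular, some premise determines the law $\mu$ if and only if, for every formula $A$ on $O$,*
$$\lim_{k\to\infty}\ \sup\big\{|\mu(A\mid B)-\mu(A)|:B\text{ is $k$-remote},\ \mu(B)>0\big\}=0.\tag{6.1}$$

*Proof.* Lemma 11 gives (1)⇒(3). Lemmas 12 and 13 give (3)⇒(2), and (2)⇒(1) is trivial. By the definition of $d$, condition (6.1) says that $\{\mu\}$ is stable. ∎

**Corollary 15.** *Every nonempty closed convex set of distributions on $x_1,\dots,x_n$ is the set of marginals of $M(\Gamma)$ for some locally finite premise $\Gamma$.*

*Proof.* Make all later observables false. Then $\delta_k=0$ for $k\ge n$. ∎

On finitely many observables, then, the Requirements lead to the whole theory of credal sets, with no special subclass singled out.

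When (6.1) fails, we can still say exactly how close a premise can come to determining $\mu$. Define
$$\underline\mu(A)=\lim_{k\to\infty}\ \inf\{\mu(A\mid B):B\text{ is $k$-remote},\ \mu(B)>0\}.$$
Let $K_k(\mu)$ be the closed convex hull of $\{\mu\}^{(k)}$, and let $K(\mu)=\bigcap_kK_k(\mu)$.

**Theorem 16.** *Every premise $\Gamma$ that permits $\mu$ satisfies $K(\mu)\subseteq M_O(\Gamma)$ and*
$$\underline P(A\mid\Gamma)\le\underline\mu(A)\quad\text{for all formulas }A\text{ on }O.$$
*Some locally finite premise permits $\mu$ and attains equality in the inclusion and in all these inequalities.*

*Proof.* Write $K_k=K_k(\mu)$ and $K=K(\mu)$. The $K_k$ are decreasing compact convex sets containing $\mu$, so they converge to $K$ in Hausdorff distance. In particular, $\min_{\nu\in K}\nu(A)=\underline\mu(A)$.

Suppose that $\mu\in K'=M_O(\Gamma)$. By convexity, every member of $K_k$ is within $\delta_k(K')$ of $K'$. Lemma 11 then gives $K\subseteq K'$, and Lemma 4(2) gives the inequality.

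Conditioning a finite mixture of members of $\{\mu\}^{(k)}$ on a $k$-remote formula produces another such mixture. Conditioning on a formula is continuous wherever that formula has positive probability, so $K_k$ is also closed under this operation. Thus $K^{(k)}\subseteq K_k$, and $K$ is stable. Theorem 14 supplies a locally finite premise with $M_O(\Gamma)=K$. ∎

## 7. Invariance under Infinitely Many Definitions

One might blame these limitations on R2, which adds only one definition at a time. For instance, $\{x_i\leftrightarrow x_{i+1}:i\ge1\}$ merely gives new names to $x_1$, and it is tempting to insist that $x_1$ keep probability $1/2$. We now examine what such a principle would cost.

A *family of definitions* for $A$ and $\Gamma$ is a set $D=\{s_i\leftrightarrow E_i\}_i$ such that $\Gamma\cup D$ is a premise, and the $s_i$ are distinct and occur in none of $A$, $\Gamma$ and the $E_j$. *Invariance under $D$* means that $A\mid\Gamma=A\mid\Gamma\cup D$.

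### 7.1. Locally finite families

Let **R2′** require invariance under every locally finite family. Let **R4′** be R4 for finite premises, together with the requirement that $\Gamma\models A\to B$ imply $A\mid\Gamma\le B\mid\Gamma$ for all premises.

**Theorem 17.**

1. *R1 and R2′ are inconsistent with R4. They are also inconsistent with the sum rule.*
2. *The function $A\mid\Gamma=\big(\underline P(A\mid\Gamma),\overline P(A\mid\Gamma)\big)$, ordered coordinatewise, satisfies R1, R2′, R3 and R4′, with $\Upsilon(q)=(q,q)$. These requirements therefore imply no better numerical bounds than $\underline P$ and $\overline P$.*

*Proof.* For (1) we use the familiar absence of an invariant measure on the ends of a regular tree. Take a symbol $t_{uv}$ for each directed edge of the infinite 3-regular tree. Let $\Gamma$ say that $t_{uv}\leftrightarrow\neg t_{vu}$ for each edge, and that exactly one edge leaving each vertex is true. Orienting all edges toward any chosen end gives a model.

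Under R1 and R2′ we may rename all these symbols at once, by defining fresh copies, rewriting, and dropping the originals. Renaming twice applies any automorphism of the tree. These automorphisms preserve $\Gamma$ and are transitive on directed edges, so all the values $t_{uv}\mid\Gamma$ equal one value $p$.

If $u,w$ are distinct neighbors of $v$, then $t_{vw}$ strictly implies $t_{uv}$ under $\Gamma$, contrary to R4. The sum rule would give both $2p=1$ and $3p=1$.

For (2), R1 and R4′ follow from the definitions, as does $\Upsilon(q)=(q,q)$. By Theorem 9, the two bounds are the least and greatest probabilities assigned by plausibility functions, so they inherit R3. It remains to show that $\underline P$ is unchanged on passing to $\Gamma'=\Gamma\cup D$, for locally finite $D$. Let $N$ be the set of defined symbols.

First let $S$ contain the symbols of $A$ and be disjoint from $N$. Such sets suffice for computing $\underline P(A\mid\Gamma)$. Only finitely many definitions mention a symbol of $S$. Let $T$ consist of $S$ and all symbols of those definitions.

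An assignment on $T$ that satisfies those definitions is specified by its parts $\rho$ on $S$ and $\tau$ on $T\setminus(S\cup N)$. Its $\Gamma'$-residual depends only on $\Gamma_\rho$ and $\tau$, since the remaining definitions do not mention $S$. Each $T$-class of $\Gamma'$ is thus a disjoint union of copies of $S$-classes of $\Gamma$. Hence $\ell_T(A\mid\Gamma')\ge\ell_S(A\mid\Gamma)$.

Conversely, let $T$ contain the symbols of $A$, and the symbols of $E_i$ whenever $s_i\in T$. Every finite set lies in such a $T$. Put $S=T\setminus N$. Restriction to $S$ is a bijection from assignments on $T$ with nonempty $\Gamma'$-residual to assignments on $S$ with nonempty $\Gamma$-residual. The first residual determines the second, by letting the symbols of $N$ vary freely. Each $S$-class of $\Gamma$ thus corresponds to a disjoint union of $T$-classes of $\Gamma'$. Hence $\ell_S(A\mid\Gamma)\ge\ell_T(A\mid\Gamma')$.

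Taking suprema in the two inequalities completes the proof. ∎

### 7.2. Copying a symbol

In Van Horn's inductive model, the latent parameter enters the definition of every observable. Such a family is not locally finite. The simplest family of that kind just copies one symbol.

**Theorem 18.** *Assume R1, R2′, and invariance under families $\{s_i\leftrightarrow h:i\ge1\}$, where $h$ is a symbol. Then $A\mid X$ has the same value for all formulas $A,X$ such that both $A\wedge X$ and $\neg A\wedge X$ are satisfiable.*

*Proof.* *Step 1.* Invariance holds for every family in which only finitely many symbols occur in infinitely many definitions. Indeed, first make one private copy of each such symbol for each definition. Add the definitions using the private copies, which is allowed by R2′. Then use R1 to restore the original symbols in those definitions, and drop the copies.

*Step 2.* Let $Z$ be any formula, and let $u_i,v_i,w_i$ be new symbols, chosen to leave infinitely many others unused. The pair of definitions
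$$u_i\leftrightarrow(Z\vee v_i),\qquad w_i\leftrightarrow(\neg Z\vee v_i)$$
is equivalent to the three formulas
$$Z\to u_i,\qquad \neg Z\to w_i,\qquad v_i\leftrightarrow(u_i\wedge w_i).$$
Add the pairs for all $i\ge1$, rewrite them, and drop the definitions of the $v_i$. This gives
$$A\mid X=A\mid\{X\}\cup\{Z\to u_i:i\ge1\}\cup\{\neg Z\to w_i:i\ge1\}.\tag{7.1}$$

*Step 3.* Take one more new symbol $u_0$. Apply (7.1) to $X\wedge(Z\to u_0)$. Then apply it to $X$, with $u_{i-1}$ in place of $u_i$. The two resulting premises are equivalent, so
$$A\mid X=A\mid X\wedge(Z\to u_0).\tag{7.2}$$

*Step 4.* Let $S$ be the set of symbols of $A$ and $X$. By Theorem 1 we can write $A\mid X=\phi(a,b)$, where $a=\#_S(A\wedge X)$ and $b=\#_S(\neg A\wedge X)$.

Choose $Z$ to be false at exactly one assignment on $S$, a model of $A\wedge X$. That model has two extensions satisfying $Z\to u_0$, and every other model of $X$ has one. So (7.2) gives $\phi(a,b)=\phi(a+1,b)$ for $a\ge1$. Symmetrically, $\phi(a,b)=\phi(a,b+1)$ for $b\ge1$. Hence $\phi(a,b)=\phi(1,1)$ for all $a,b\ge1$. ∎

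For finite premises, this leaves at most the values true, false and undecided, which is the function Van Horn rejects as too simple [1, Section 7.1].

## 8. Discussion

### 8.1. Uniqueness versus induction

Let $\beta_\theta$ be the law under which the $x_i$ are independent and each is true with probability $\theta$. By de Finetti's theorem, the exchangeable laws are the mixtures $\int\beta_\theta\,d\pi(\theta)$. Carnap's $m^*$ [14], for one predicate, is the mixture with uniform $\pi$. Its predictions follow Laplace's rule of succession.

**Corollary 19.** *A premise that permits $\int\beta_\theta\,d\pi(\theta)$ permits $\beta_\theta$ for every $\theta$ in the support of $\pi$. Consequently:*

1. *An exchangeable law is determined by some premise if and only if it is one of the $\beta_\theta$.*
2. *If $\Gamma$ permits $m^*$ and $E$ is any satisfiable formula on $x_1,\dots,x_n$, then*
$$\underline P(x_{n+1}\mid\Gamma\cup\{E\})=0,\qquad\overline P(x_{n+1}\mid\Gamma\cup\{E\})=1.$$

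*Proof.* Let $\mu$ be the mixture and let $\theta$ lie in the support of $\pi$. Take an open interval $J\ni\theta$ whose endpoints are not atoms of $\pi$. Let $B_m$ say that the proportion of true symbols among $x_{k+1},\dots,x_{k+m}$ lies in $J$.

By the strong law of large numbers, $\mu(\cdot\mid B_m)$ converges as $m\to\infty$ to the mixture with prior $\pi(\cdot\mid J)$. That mixture therefore lies in $K_k(\mu)$ for every $k$. Shrinking $J$ gives $\beta_\theta\in K(\mu)$, and Theorem 16 proves the first assertion.

Part (1) follows, since each $\beta_\theta$ satisfies (6.1). For (2), every $\beta_\theta$ with $0<\theta<1$ is permitted and gives $E$ positive probability. By Lemma 4(3), some member of $M(\Gamma\cup\{E\})$ gives $x_{n+1}$ probability $\theta$. ∎

Van Horn's construction for a fixed finite number of individuals is unaffected. But when infinitely many individuals each have their own observable symbol, no choice of latent symbols and background information lets R1–R4 select Carnap's rule.

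### 8.2. Real-valued plausibilities

Cox [15] assumes that plausibilities are real numbers, and for finite premises Van Horn derives a rational scale. With infinite premises the Requirements rule out a real scale. The argument is the usual one for lexicographic orders.

**Corollary 20.** *No plausibility function admits a strictly increasing map from its set of values into $\mathbb R$.*

*Proof.* For $0<r<1$, take a premise that determines $\beta_r$. Add the formulas $\neg(t_i\wedge t_j)$, $i<j$, for infinitely many new symbols $t_i$, leaving infinitely many symbols unused. Call the result $\Gamma_r$. By R3 and Theorem 9, every member of $M(\Gamma_r)$ gives $x_1$ probability $r$.

Changing which of $t_1,\dots,t_n$ is true in a partial assignment preserves its residual. So every member of $M(\Gamma_r)$ gives all the $t_i$ the same probability, which must be 0.

Every plausibility function therefore assigns probability $r$ to both $x_1$ and $x_1\vee t_1$. Their plausibilities $p_r$ and $p'_r$ satisfy $p_r<p'_r$ by R4. For $r<q<r'$ we also have $p'_r\le\Upsilon(q)\le p_{r'}$. A strictly increasing map into $\mathbb R$ would produce uncountably many disjoint nonempty open intervals, which is impossible. ∎

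### 8.3. Computable premises

Van Horn asks for a general way to construct approximating formulas for computable measures [1, Section 9.3]. Our construction gives a *nested* sequence of such formulas when $\mu$ is computable and (6.1) holds at a computable rate.

In that case, choose computable rationals $\eta_k\to0$ with $\eta_k\ge\delta_k(\{\mu\})+(k+1)2^{-k}$. Given $V_{k-1}$, list the tables of level $k$ that satisfy Lemma 12(1). By approximating $d(\lambda_H,\mu)$, keep all those at distance at most $\eta_k$ and none at distance above $2\eta_k$.

By induction, all the tables of Lemma 12 are kept. So Lemma 13 yields a premise that determines $\mu$ and is generated level by level by an algorithm. If $X_k$ is the conjunction of its first $k$ levels, counting the models of $X_k$ gives the average of the laws $\lambda_H$, $H\in V_k$, on $x_1,\dots,x_k$. These averages converge to $\mu$.

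## 9. Conclusion

For infinite premises, Van Horn's Requirements determine a credal set: the measures that are indifferent between partial assignments with the same residual. Adding the laws of probability does not narrow the resulting bounds.

With latent symbols, every credal set on finitely many observables occurs. On infinitely many observables, the only further constraint is stability under remote evidence. The uniqueness theorem can thus be extended to exactly those laws for which remote evidence fades uniformly, and these include no exchangeable law that learns from experience.

Strengthening R2 to locally finite families of definitions gives no better bounds, and allowing a symbol to be copied infinitely often as well destroys the finite theorem itself.
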